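# HOW ROBUST IS THE ROBUST APPROACH? SHARP WORST-OBJECTIVE GUARANTEES FOR A NONMONOTONE MEMORY GRADIENT METHOD ON STRONGLY CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust approach to multiobjective optimization builds each search direction by minimizing the worst linearized change of the objectives. We ask whether the point finally reached also serves the worst objective well. Suppose that the objectives are smooth and strongly convex, each with condition number at most $\kappa$. We prove that the nonmonotone memory gradient method of Bai, Chen, Tang and Zhang, with Armijo constant $\sigma$ and averaging weight $\delta$, decreases every objective by at least the fraction $\sigma(1-\delta)/(2(1+\sqrt\kappa))$ of the largest decrease that all objectives can achieve simultaneously. This fraction does not depend on the dimension, the number of objectives or their relative scales. Without memory the factor 2 disappears, and the resulting constant is exact for every $\kappa$. With memory, and for $\sigma<1/2$, the constant is asymptotically exact as $\kappa\to\infty$, the worst case being taken over all memory depths and admissible parameters. For the steepest descent flow the exact constant is $1/(1+\sqrt\kappa)$.

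**Keywords.** Approximation ratio; Memory gradient direction; Multiobjective optimization; Nonmonotone line search; Robust approach.

## 1. INTRODUCTION

A multiobjective problem $\min\,(f_1(x),\dots,f_m(x))^\top$ usually has a continuum of Pareto optimal points, and a descent method selects one of them without asking the user for weights. The basic tool is the steepest descent direction of Fliege and Svaiter [1], which minimizes a regularization of the worst-case function $\max_i\langle\nabla f_i(x),d\rangle$. The corresponding flow was studied by Attouch, Garrigos and Goudou [2, 3], who interpret it as a cooperative process that favors the weakest agent.

Several refinements of this direction and of its stepsize have been developed. Chen, Yang and Zhao [4] added multiples of earlier directions, extending the scalar memory gradient method of Narushima and Yabe [5]. The averaged nonmonotone line search of Zhang and Hager [6] was carried over to several objectives in [7]. Bai, Chen, Tang and Zhang [8] combined both devices in the multiobjective nonmonotone memory gradient method (MNMG); see also [9]. They present it as a *robust approach*, since the direction and the line search are both governed by the worst-case function.

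The existing theory shows that such methods approach the Pareto critical set and estimates their speed; see [4, 8, 10–12]. It does not say whether the limit is robust in the sense that motivates each step. The natural benchmark for a method started at $x^0$ is

$$u(x^0)=\max_{z\in\mathbb R^n}\ \min_{1\le i\le m}\big(f_i(x^0)-f_i(z)\big). \tag{1.1}$$

This is the problem whose linearization is the robust subproblem of [8]. It is a Pascoletti–Serafini scalarization [13], it corresponds to Kalai's egalitarian bargaining solution [14], and $u$ is the merit function of Tanabe, Fukuda and Yamashita [15]. Our question is: *what fraction of $u(x^0)$ does the worst-served objective receive at the limit of MNMG?*

We know of no earlier study of this fraction. For $\mu_i$-strongly convex objectives with $L_i$-Lipschitz gradients, the one-step estimates behind the linear rates in [10, 11] yield a bound proportional to $\min_i\mu_i/\max_iL_i$. That bound degenerates when a single objective is rescaled, and such imbalance is known to slow down descent methods [16].

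We show that the fraction has a lower bound that is unaffected by imbalance. If $L_i\le\kappa\mu_i$ for all $i$, its worst-case value is as follows.

| Method | Guaranteed fraction | Sharpness |
|---|---|---|
| Steepest descent flow | $\dfrac1{1+\sqrt\kappa}$ | exact for every $\kappa$ |
| MNMG without memory | $\dfrac{\sigma(1-\delta)}{1+\sqrt\kappa}$ | exact for every $\kappa,\sigma,\delta$ |
| MNMG | $\dfrac{\sigma(1-\delta)}{2(1+\sqrt\kappa)}$ | always within a factor 2; asymptotically exact as $\kappa\to\infty$ if $\sigma<1/2$ and the memory depth and parameters are free |

Thus conditioning, the Armijo test, the averaging and the memory each cost one factor, and these losses multiply. We also show that the loss $1-\delta$ needs no tuning. For two spherical quadratics of very different scales it occurs on an open set of starting points, from which the flow solves (1.1) exactly.

Section 2 fixes the notation. Section 3 recalls MNMG and establishes a uniform angle estimate for its directions. The guarantees are proved in Section 4 and their sharpness for MNMG in Section 5. Section 6 concludes.

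## 2. PRELIMINARIES

We write $\langle m\rangle=\{1,\dots,m\}$, $e=(1,\dots,1)^\top$, $s_+=\max\{s,0\}$, and $\hat d=d/\|d\|$ for $d\ne0$. The norm is Euclidean, and $\preceq$ and $\prec$ are the componentwise orders. We consider

$$\min_{x\in\mathbb R^n}f(x)=(f_1(x),\dots,f_m(x))^\top \tag{2.1}$$

under the following standing assumption.

**Assumption 2.1.** There is $\kappa\ge1$ such that each $f_i$ is $\mu_i$-strongly convex and has an $L_i$-Lipschitz gradient, with $0<\mu_i\le L_i\le\kappa\mu_i$.

Define

$$\phi(x,d)=\max_{i\in\langle m\rangle}\langle\nabla f_i(x),d\rangle,\qquad v(x)=\arg\min_d\Big\{\phi(x,d)+\tfrac12\|d\|^2\Big\}.$$

The function $\phi(x,\cdot)$ is sublinear. A point $x$ is *Pareto critical* if $\phi(x,d)\ge0$ for all $d$.

**Proposition 2.1.** [1, 3] *The map $v$ is continuous and vanishes exactly at the Pareto critical points. The vector $-v(x)$ is the least-norm element of $\operatorname{conv}\{\nabla f_i(x)\}$, that is, the unique element $g$ of this set with $\langle\nabla f_i(x),g\rangle\ge\|g\|^2$ for all $i$. In particular,*

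$$\phi(x,v(x))=-\|v(x)\|^2,\qquad \phi(x,d)\ge-\|v(x)\|\,\|d\|\quad(d\in\mathbb R^n). \tag{2.2}$$

If $\bar x$ is Pareto critical, it is the unique minimizer of the strongly convex function $\langle\lambda,f\rangle$ for some $\lambda$ in the unit simplex. Hence it is Pareto optimal, and

$$0\le u(x)\le\langle\lambda,f(x)-f(\bar x)\rangle\qquad(x\in\mathbb R^n). \tag{2.3}$$

Throughout, the starting point $x^0$ is not Pareto critical. Then $u(x^0)>0$, and the maximum in (1.1) is attained by coercivity.

**Definition 2.1.** The *robust ratio* of a sequence or curve that starts at $x^0$ and ends at, or converges to, $\bar x$ is

$$R=\frac{\min_{i\in\langle m\rangle}\big(f_i(x^0)-f_i(\bar x)\big)}{u(x^0)}.$$

Clearly $R\le1$, with equality if and only if $\bar x$ solves (1.1).

## 3. THE NONMONOTONE MEMORY GRADIENT METHOD

For an iterate $x^k$, put $v^k=v(x^k)$, $G_k=\max_i\|\nabla f_i(x^k)\|$ and

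$$\psi_k(d)=\phi(x^k,d)+G_k\|d\|\ge0.$$

**Algorithm 3.1** (MNMG [8]).

*Step 1.* Fix $\sigma,\varepsilon\in(0,1)$, $\delta\in[0,1)$, $\gamma^*>0$ and an integer $N\ge0$. Put $C^0=f(x^0)$, $q_0=1$ and $k=0$.

*Step 2.* Stop if $v^k=0$.

*Step 3.* Let $N_k=\min\{N,k\}$. Choose $\gamma_k\ge\gamma^*$ and $\omega_{kj}>\psi_k(d^{k-j})/\gamma_k$ for $1\le j\le N_k$. Set

$$d^k=\gamma_kv^k+\sum_{j=1}^{N_k}\frac{\|v^k\|^2}{N_k\,\omega_{kj}}\,d^{k-j},\qquad \phi_k=\phi(x^k,d^k).$$

*Step 4.* Set $x^{k+1}=x^k+\rho_kd^k$, where $\rho_k$ is the largest $\rho\in\{1,\varepsilon,\varepsilon^2,\dots\}$ such that

$$f(x^k+\rho d^k)\preceq C^k+\sigma\rho\,\phi_k\,e. \tag{3.1}$$

*Step 5.* Set

$$q_{k+1}=\delta q_k+1,\qquad C^{k+1}=C^k-\frac{C^k-f(x^{k+1})}{q_{k+1}}. \tag{3.2}$$

Increase $k$ by one and go to Step 2.

**Remark 3.1.** The restrictions on $\gamma_k$ and $\omega_{kj}$ are those of the convergence theorem [8, Theorem 4.2], and we call such choices *admissible*. The initial trial step of [8] has been absorbed into $\gamma_k$. We also allow $N=0$ (no memory) and $\delta=0$ (monotone search).

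It is convenient to write

$$d^k=\gamma_k(v^k+w^k),\qquad w^k=\sum_{j=1}^{N_k}\tau_{kj}\,\hat d^{\,k-j}.$$

The admissible $\omega_{kj}$ correspond exactly to the coefficients satisfying

$$\tau_{kj}>0,\qquad N_k\,\tau_{kj}\,\psi_k(\hat d^{\,k-j})<\|v^k\|^2. \tag{3.3}$$

By (2.2), $G_k-\|v^k\|\le\psi_k\le2G_k$ on unit vectors. Consequently,

$$(G_k-\|v^k\|)\sum_j\tau_{kj}\le\|v^k\|^2. \tag{3.4}$$

The first inequality below is the sufficient descent property from [4, Lemma 3.2]. An inequality like the second, with a constant depending on the run, occurs in the proof of [4, Theorem 4.1]. We need an absolute constant.

**Proposition 3.1.** *At every iteration with $v^k\neq0$,*

$$-\phi_k\ge\tfrac12\gamma_k\|v^k\|^2,\qquad -\phi_k\ge\tfrac12\|v^k\|\,\|d^k\|.$$

*If $N=0$, then $-\phi_k=\|v^k\|\,\|d^k\|$.*

*Proof.* The last assertion follows from (2.2). For the others, write $v=v^k$, $w=w^k$, $d=v+w$ and $A=-\phi(x^k,d)$. Sublinearity and (3.3) give $\psi_k(w)\le\|v\|^2$, so

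$$A\ge\|v\|^2-\phi(x^k,w)\ge G_k\|w\|.$$

Let $g$ be a gradient $\nabla f_i(x^k)$ with $\langle g,d\rangle=-A$. Then

$$\|v\|^2\le-\langle g,v\rangle=A+\langle g,w\rangle\le2A.$$

This proves the first inequality and shows that $d\neq0$. It also proves the second one when $\|d\|\le\|v\|$.

Otherwise let $s=\|v\|/\|d\|<1$. Expanding the squares shows that $\|s^2d-v\|=s\|d-v\|=s\|w\|$. Hence

$$\|v\|^2\le-\langle g,v\rangle=s^2A+\langle g,s^2d-v\rangle\le(s^2+s)A\le2sA,$$

which is $A\ge\frac12\|v\|\|d\|$. □

The next result uses the standard arguments for the averaged line search [6–8]. We include the proof because $\gamma_k$ is not assumed to be bounded above.

**Proposition 3.2.** *MNMG is well defined and satisfies*

$$f(x^{k+1})\preceq C^{k+1}\preceq C^k-\sigma(1-\delta)\rho_k|\phi_k|\,e. \tag{3.5}$$

*It stops at, or converges to, a Pareto optimal point $\bar x$. In the second case $C^k\to f(\bar x)$ and $u(x^k)\to0$.*

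*Proof.* Let $L=\max_iL_i$ and assume inductively that $f(x^k)\preceq C^k$. By the descent lemma, (3.1) holds for $0<\rho\le2(1-\sigma)|\phi_k|/(L\|d^k\|^2)$. Thus $\rho_k$ exists, and Proposition 3.1 gives

$$\rho_k|\phi_k|\ge\min\Big\{\frac{\gamma^*}2,\frac{\varepsilon(1-\sigma)}{2L}\Big\}\|v^k\|^2.$$

Since $1\le q_{k+1}\le1/(1-\delta)$, (3.5) follows from (3.1) and (3.2).

Suppose that the run is infinite. The sequence $C^k$ is nonincreasing and bounded below, so it has a limit $C^\infty$, and $v^k\to0$. By (3.2), $f(x^k)\to C^\infty$. The iterates lie in a compact level set, so they have an accumulation point $\bar x$. This point is Pareto critical and satisfies $f(\bar x)=C^\infty$. With $\lambda$ as in (2.3), we get $\langle\lambda,f(x^k)-f(\bar x)\rangle\to0$. Therefore $u(x^k)\to0$, and strong convexity yields $x^k\to\bar x$. □

## 4. ROBUSTNESS ANALYSIS

In this section, $z$ is a maximizer in (1.1), and

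$$D=\|z-x^0\|,\qquad r=\frac D{1+\sqrt\kappa}.$$

The main observation is that $z-x^0$ remains a good common descent direction on the whole ball of radius $r$ about $x^0$.

**Proposition 4.1.** *Let $\|y-x^0\|=\theta r$ with $\theta\in[0,1]$. Then*

(i) $\|v(y)\|\ge u(x^0)/D$;

(ii) $u(y)\ge(1-\theta)\,u(x^0)$.

*Proof.* Every $p$ with $\|p-x^0\|\le r$ satisfies $\|z-p\|\ge D-r=\sqrt\kappa\,r$. Hence

$$\mu_i\|z-p\|^2\ge L_i\|x^0-p\|^2\qquad(i\in\langle m\rangle). \tag{4.1}$$

(i) We have

$$f_i(z)\ge f_i(y)+\langle\nabla f_i(y),z-y\rangle+\tfrac{\mu_i}2\|z-y\|^2,$$

$$f_i(x^0)\le f_i(y)+\langle\nabla f_i(y),x^0-y\rangle+\tfrac{L_i}2\|x^0-y\|^2.$$

Subtracting and using (4.1) with $p=y$, we obtain

$$\langle\nabla f_i(y),z-x^0\rangle\le f_i(z)-f_i(x^0)\le-u(x^0).$$

Thus $\phi(y,z-x^0)\le-u(x^0)$, and (i) follows from (2.2).

(ii) Write $y=(1-\theta)x^0+\theta p$ with $\|p-x^0\|=r$, and put $z'=(1-\theta)z+\theta p$. Smoothness and strong convexity give (see [17, Section 2.1])

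$$f_i(y)\ge(1-\theta)f_i(x^0)+\theta f_i(p)-\tfrac{L_i}2\theta(1-\theta)\|x^0-p\|^2,$$

$$f_i(z')\le(1-\theta)f_i(z)+\theta f_i(p)-\tfrac{\mu_i}2\theta(1-\theta)\|z-p\|^2.$$

By (4.1), $f_i(y)-f_i(z')\ge(1-\theta)u(x^0)$ for every $i$. □

The resulting guarantee holds at every iterate, so it also covers runs that are stopped early.

**Theorem 4.1.** *Under Assumption 2.1, every iterate of MNMG satisfies*

$$\min_{i\in\langle m\rangle}\big(f_i(x^0)-f_i(x^k)\big)\ge\frac{\sigma(1-\delta)}{2(1+\sqrt\kappa)}\big(u(x^0)-u(x^k)\big). \tag{4.2}$$

*Consequently,*

$$R\ge\frac{\sigma(1-\delta)}{2(1+\sqrt\kappa)}.$$

*If $N=0$, both inequalities hold without the factor $2$.*

*Proof.* Let $\theta=\min\{1,\|x^k-x^0\|/r\}$. By Proposition 4.1(ii) and $u\ge0$,

$$u(x^0)-u(x^k)\le\theta\,u(x^0).$$

Let $l\le k$ be the first index with $\|x^l-x^0\|\ge\theta r$. Proposition 4.1(i) applies to every $x^j$ with $j<l$, so

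$$\sum_{j<k}\|v^j\|\,\|x^{j+1}-x^j\|\ge\frac{u(x^0)}D\,\|x^l-x^0\|\ge\frac{\theta\,u(x^0)}{1+\sqrt\kappa}.$$

On the other hand, (3.5) and Proposition 3.1 give, for every $i$,

$$f_i(x^0)-f_i(x^k)\ge\sigma(1-\delta)\sum_{j<k}\rho_j|\phi_j|\ge\frac{\sigma(1-\delta)}2\sum_{j<k}\|v^j\|\,\|x^{j+1}-x^j\|,$$

where the factor 2 is absent if $N=0$. This proves (4.2). The bound on $R$ follows from Proposition 3.2 and $u(\bar x)=0$. □

For comparison, we consider the flow $\dot x=v(x)$ with $x(0)=x^0$. Under Assumption 2.1 it has global solutions, and each of them converges to a Pareto critical point [2, 3].

**Theorem 4.2.** *Under Assumption 2.1, every trajectory of the flow has $R\ge1/(1+\sqrt\kappa)$. For each $\kappa\ge1$, no larger constant is valid, even with $m=2$ and $n=1$, for any method that follows a continuous curve along which all objectives are nonincreasing.*

*Proof.* By Proposition 4.1(i), the limit lies outside the closed ball of radius $r$ about $x^0$. Inside that ball,

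$$\frac{d}{dt}f_i(x(t))\le-\|v(x(t))\|\,\|\dot x(t)\|\le-\frac{u(x^0)}D\|\dot x(t)\|.$$

Hence every objective decreases by at least $r\,u(x^0)/D=u(x^0)/(1+\sqrt\kappa)$.

For the converse, take $x^0=0$ and

$$f_1(x)=-x+x^2/b,\qquad f_2(x)=b\big(\kappa(1-x)_+^2+(x-1)_+^2\big).$$

A continuous curve along which $f_2$ is nonincreasing stays in $[0,1]$, so $f_1$ decreases by at most 1. For every fixed $y\in(0,1+\sqrt\kappa)$, we have $f_1(0)-f_1(y)\to y$ and $f_2(0)-f_2(y)\to\infty$ as $b\to\infty$. Thus $\liminf_{b\to\infty} u(0)\ge1+\sqrt\kappa$. □

## 5. SHARPNESS OF THE ESTIMATES

Fix $\sigma,\delta,\varepsilon$. Let $R_N^*(\kappa)$ be the infimum of $R$ over all problems satisfying Assumption 2.1, all noncritical starting points, all $\gamma^*>0$ and all admissible runs of MNMG with memory depth $N$. Put $R^*(\kappa)=\inf_NR_N^*(\kappa)$.

Our two extremal families have three objectives on $\mathbb R^2$. The nearly linear objective $f_3$ moves the iterates to the right at unit speed. The curvature of $f_1$ consumes almost all the decrease that the line search allows it to lose. The objective $f_2$ ends the run at a prescribed place.

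We first carry out the computation common to both families. Fix $\chi\in[\frac12,1]$ and $\beta\in(\sigma(1-\delta),1)$, and put $c=\chi(1-\beta)$. Since $q_k\to1/(1-\delta)$, there is $k_0\ge1$ with $\sigma/q_k<\beta$ for all $k\ge k_0$. Choose $a>1$ so large that the numbers

$$\eta_k=\big(2c(a-k)-1\big)_+$$

satisfy $(1-\sigma)\eta_k\ge1$ for $0\le k<k_0$. Put $B=\sum_{k\ge0}\eta_k<\infty$, and fix an integer $K>a$. Note that $B$ does not depend on $K$.

Consider problems and runs indexed by $b\to\infty$, and a fixed iteration index $P\ge0$. Assertions about them are understood for all sufficiently large $b$. For $1\le k\le K$, a point $x=x(b)$ is *of level $k$* if

$$x_1\to k,\qquad x_2=O(1/b).$$

We assume that $x^P$ satisfies these relations with $k=0$, and we call it the point of level 0.

**Proposition 5.1.** *Suppose that the following conditions hold.*

(a) *In a neighborhood of each point of level $0,\dots,K$,*

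$$f_1(x)=c(x_1-a)^2-bx_2+\nu_1x_1^2+\nu_2x_2^2,\qquad f_3(x)=-x_1+\nu_3\|x\|^2,$$

*where $\nu_1,\nu_3\to0$ and $\nu_2=O(1)$.*

(b) *At points of level $k<K$, we have $\nabla f_2=o(b)$ and $\partial_1f_2\le-2$, and $f_2$ decreases by at least $2$ on passing to a point of level $k+1$. At points of level $K$, we have $\nabla f_2\succ0$ and $\partial_1f_2=O(\partial_2f_2)$.*

(c) *Whenever $k<K$ and $x^P,\dots,x^{P+k}$ are of levels $0,\dots,k$, we have $\gamma_{P+k}=1$, $w_1^{P+k}=O(1/b)$ and $b\,w_2^{P+k}\to\chi-1$.*

*Then the run stops at $x^{P+K}$, and $f_1(x^P)-f_1(x^{P+K})\to K\chi\beta+B$.*

*Proof.* We show by induction on $k<K$ that the unit step is accepted at $x^{P+k}$, that it leads to a point of level $k+1$, and that $M_k=C_1^{P+k}-f_1(x^{P+k}+d^{P+k})$ satisfies

$$\liminf_{b\to\infty}M_k>\sigma(\chi+\eta_k). \tag{5.1}$$

Let $x=x^{P+k}$ be of level $k$. Put $d=d^{P+k}$, $g_i=\nabla f_i(x)$ and $p=2c(k-a)$. By (a),

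$$g_1=(p,-b)+o(1),\qquad g_3=\big(-1+o(1),\,o(1/b)\big).$$

The least-norm point of the segment $[g_3,g_1]$ is $-v=g_3+\lambda(g_1-g_3)$, where

$$\lambda=\frac{\langle g_3,g_3-g_1\rangle_+}{\|g_1-g_3\|^2}=\frac{(1+p)_++o(1)}{b^2}.$$

Thus $v_1\to1$ and $bv_2\to(1+p)_+$. By (b), $\langle g_2,v\rangle\le-2+o(1)<-\|v\|^2$, so $v=v(x)$ by Proposition 2.1.

Condition (c) now gives $d_1\to1$ and $bd_2\to(1+p)_+-1+\chi$. Hence $x+d$ is of level $k+1$, and

$$\langle g_1,d\rangle\to-(\chi+\eta_k),\qquad\langle g_3,d\rangle\to-1,\qquad f_1(x)-f_1(x+d)\to\chi+\eta_k-c=\chi\beta+\eta_k. \tag{5.2}$$

In particular, $\limsup|\phi(x,d)|\le\min\{1,\chi+\eta_k\}$. The decrease of $f_3$ tends to 1 and that of $f_2$ is at least 2. Since $f(x)\preceq C^{P+k}$, both objectives pass (3.1) with $\rho=1$. The objective $f_1$ passes as well once (5.1) is proved.

If $k<k_0$, then $\liminf M_k\ge\chi\beta+\eta_k>1+\sigma\eta_k$, which gives (5.1). If $k\ge k_0$, then (3.2) gives

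$$M_k=\Big(1-\frac1{q_{P+k}}\Big)M_{k-1}+f_1(x)-f_1(x+d).$$

By the induction hypothesis and (5.2),

$$\liminf M_k\ge\sigma\chi+\chi\Big(\beta-\frac\sigma{q_{P+k}}\Big)+\eta_k>\sigma(\chi+\eta_k).$$

This completes the induction. Summing the last relation in (5.2) gives the asserted limit.

It remains to show that $x^{P+K}$ is Pareto critical. At this point $g_1=(2c(K-a),-b)+o(1)$ and $g_2\succ0$, so a positive combination of $g_1$ and $g_2$ equals $(1,0)$. A common descent direction can therefore be normalized to the form $(-1,s)$. Descent for $f_1$ bounds $s$ from below, and descent for $f_2$ gives $s<\partial_1f_2/\partial_2f_2=O(1)$. But then $\langle g_3,(-1,s)\rangle\to1$, a contradiction. □

**Theorem 5.1.** *For every $\kappa\ge1$ and $N\ge0$,*

$$R_N^*(\kappa)\le\frac{\sigma(1-\delta)}{1+\sqrt\kappa},$$

*with equality if $N=0$. The upper bound holds already for $m=3$, $n=2$, $\gamma_k\equiv1$ and any admissible rule for the $\omega_{kj}$.*

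*Proof.* Take $\chi=1$, $P=0$ and $x^0=0$. With $K'=K-\frac13$, let

$$\begin{aligned}f_1(x)&=c(x_1-a)^2+cx_2^2-bx_2,\\ f_2(x)&=\sqrt b\,\big(\kappa(K'-x_1)_+^2+(x_1-K')_+^2+(x_2+1)^2\big),\\ f_3(x)&=-x_1+\|x\|^2/b.\end{aligned}$$

Assumption 2.1 and condition (a) hold. The function $f_2/\sqrt b$ does not depend on $b$. It has a negative first partial derivative at $(k,0)$ for $k<K$, it decreases strictly along $(0,0),\dots,(K,0)$, and its gradient at $(K,0)$ is $(\frac23,2)$. This gives (b).

In the situation of (c), we have $G_k\sim b$ and $\|v^k\|=O(1)$, so $\sum_j\tau_{kj}=O(1/b)$ by (3.4). All earlier unit directions tend to $(1,0)$. Hence (c) holds for any admissible $\omega_{kj}$.

At the point $\big((1+\sqrt\kappa)(K-1),\,b^{-1/2}\big)$, the decreases of $f_1$ and $f_2$ from $x^0$ tend to infinity, and that of $f_3$ tends to $(1+\sqrt\kappa)(K-1)$. Thus $\liminf u(x^0)\ge(1+\sqrt\kappa)(K-1)$, and Proposition 5.1 yields

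$$\limsup_{b\to\infty}R\le\frac{K\beta+B}{(K-1)(1+\sqrt\kappa)}.$$

Let $K\to\infty$ and then $\beta\downarrow\sigma(1-\delta)$. Equality for $N=0$ follows from Theorem 4.1. □

We next show that the factor 2 is a real cost of memory. A short initial phase fills the memory with directions that later point uphill for $f_1$.

**Theorem 5.2.** *If $\sigma<1/2$, then*

$$\lim_{\kappa\to\infty}(1+\sqrt\kappa)\,R^*(\kappa)=\frac{\sigma(1-\delta)}2.$$

*Proof.* By Theorem 4.1, only the upper bound needs proof. Fix $\chi\in(\frac12,1)$, and choose $\beta,a,K$ as above. Then fix $P\ge2$ with

$$1-\chi<\frac P{2(P+K)}, \tag{5.3}$$

and put $N=P+K$.

*The problem.* Write $\kappa=1+t^8$ and $b=t^6$, where $t\to\infty$. Let $W(x)=(tx_2-x_1)_+^2$ and

$$\begin{aligned}h_1(x)&=c(x_1-a)^2-t^6x_2+(t^5+1)W(x),\\ h_2(x)&=t^5\big(K-\tfrac12-x_1\big)_+^2+x_2+W(x),\\ h_3(x)&=-x_1+W(x).\end{aligned}$$

These functions are convex, and their gradients have Lipschitz constants

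$$\ell_3=2(1+t^2),\qquad\ell_2=2t^5+\ell_3,\qquad\ell_1=2c+(t^5+1)\ell_3.$$

Hence $f_i=h_i+\frac{\ell_i}{2t^8}\|\cdot\|^2$ satisfy Assumption 2.1. Take $x^0=(0,1/t)$.

The function $W$ vanishes at the point $((K-1)t^4,t^3)$. The decreases of $f_1,f_2,f_3$ from $x^0$ to that point are

$$t^9+O(t^8),\qquad\big(K-\tfrac34\big)t^5+O(t^3),\qquad(K-1)t^4+O(t^2).$$

Therefore

$$u(x^0)\ge(K-1-o(1))\sqrt\kappa. \tag{5.4}$$

*The first $P$ steps.* At $x^0$,

$$\nabla f_1=(-2t^5,\,t^6)+O(t),\qquad\nabla f_2=(-(2K-1)t^5,\,2t)+O(1),\qquad\nabla f_3=(-3,\,2t+o(1)).$$

Proposition 2.1 gives $v(x^0)=-\nabla f_3(x^0)$. Choose $\gamma\sim1/(2t^2)$ so that $\tilde x=x^0+\gamma v(x^0)$ equals $(3\gamma,0)$. From $x^0$ to $\tilde x$, the objectives $f_1$ and $f_3$ decrease by $1+o(1)$, and $f_2$ decreases by at least $1-o(1)$. Moreover, $\gamma\|v(x^0)\|^2\to2$. Since $2\sigma<1$,

$$f(\tilde x)\prec f(x^0)+\sigma\gamma\,\phi(x^0,v(x^0))\,e. \tag{5.5}$$

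For each large $t$, take $\gamma_0,\dots,\gamma_{P-2}$ sufficiently small, take $\gamma_{P-1}=\gamma$, and take all $\tau_{kj}$ with $k<P$ sufficiently small. By continuity of $v$, for $k<P$ the points $x^k$ are then as close to $x^0$ as we wish, and the vectors $d^k/\gamma_k$ are as close to $v(x^0)$ as we wish. By (5.5) and $f(x^{P-1})\preceq C^{P-1}$, the unit step is accepted at iteration $P-1$. We can thus arrange that

$$\|x^P-\tilde x\|\le1/b,\qquad f_1(x^0)-f_1(x^P)\le2,\qquad\hat d^{\,k}\to(0,-1)\quad(k<P).$$

Set $\gamma_k=1$ for $k\ge P$, and let $\gamma^*=\min_k\gamma_k>0$.

*The next $K$ steps.* The function $W$ vanishes near $x^P$ and near all points of positive level. Since $\ell_i/t^8\to0$, condition (a) holds. At levels $k<K$, the quantities $-\partial_1f_2$, $\|\nabla f_2\|$ and the decrease of $f_2$ to the next level are positive and of order $t^5$. At level $K$, we have $\nabla f_2=(\ell_2t^{-8}x_1,\,1+o(1))$. Thus (b) holds.

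At a point $x^{P+k}$ of level $k<K$, we have $G_{P+k}\sim b$. Also $\|v^{P+k}\|\to1$, by the computation of $v$ in Proposition 5.1, which uses only (a) and (b). Give each of $\hat d^{\,0},\dots,\hat d^{\,P-1}$ the coefficient $(1-\chi)/(Pb)$, and give each later unit direction the coefficient $b^{-2}$. Since $\psi_{P+k}\le2G_{P+k}$ on unit vectors, (5.3) shows that these coefficients satisfy (3.3). Then $b\,w^{P+k}\to(0,\chi-1)$, which gives (c).

Proposition 5.1 and (5.4) now yield

$$\limsup_{\kappa\to\infty}(1+\sqrt\kappa)R^*(\kappa)\le\frac{2+B+K\chi\beta}{K-1}.$$

Let $K\to\infty$, and then let $\chi\downarrow\frac12$ and $\beta\downarrow\sigma(1-\delta)$. □

The preceding problems are tuned to the line search. Our last result shows that the loss caused by averaging also occurs without tuning, on a spherical instance of the least squares problem in [8, Example 5.1].

**Theorem 5.3.** *Let $f_1(x)=\frac b2\|x\|^2$ and $f_2(x)=\frac12\|x-y\|^2$. Suppose that $\langle x^0,x^0-y\rangle<0$ and that $x^0$ is not on the segment $[0,y]$. Then the flow has $R=1$ for every $b>0$. In contrast, for fixed $\sigma,\delta,\varepsilon,\gamma^*,N$, any admissible runs of MNMG satisfy*

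$$\limsup_{b\to\infty}R\le\frac{(1-\delta)\big(1-(1-\sigma)\varepsilon\big)}{1-\delta+\delta\varepsilon^2}. \tag{5.6}$$

*Proof.* The compact level set $\Omega=\{x:f(x)\preceq f(x^0)\}$ does not depend on $b$. On $\Omega$,

$$2\langle x,x-y\rangle=\|x\|^2+\|x-y\|^2-\|y\|^2\le2\langle x^0,x^0-y\rangle<0.$$

Thus $0\notin\Omega$, and the two gradients form an obtuse angle. The least-norm point of the segment joining them is therefore not an endpoint, so

$$\langle\nabla f_1(x),v(x)\rangle=\langle\nabla f_2(x),v(x)\rangle=-\|v(x)\|^2. \tag{5.7}$$

Along the flow both objectives decrease equally, and the limit is Pareto optimal. Hence $R=1$.

We turn to MNMG. Below, $b$ is large and all $O$-terms are uniform in $k$. The vector $-v(x)$ is the projection of $x-y$ onto the hyperplane orthogonal to $x+y/(b-1)$. Hence $v$ is bounded and Lipschitz on $\Omega$, uniformly in $b$. Since $G_k\ge b\min_\Omega\|x\|$, (3.4) gives

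$$\|w^k\|\le\sum_j\tau_{kj}\le\frac{2\|v^k\|^2}{G_k}=O\big(\|v^k\|^2/b\big). \tag{5.8}$$

Put $t_k=\rho_k\gamma_k$, $s^k=x^{k+1}-x^k$, and

$$E_k=t_k\|v^k\|^2,\qquad p_k=-\langle\nabla f_1(x^k),s^k\rangle,\qquad h_k=\tfrac b2\|s^k\|^2,\qquad S_k=C_1^k-f_1(x^k).$$

Then $f_1(x^k)-f_1(x^{k+1})=p_k-h_k$. By Proposition 3.1, (5.7) and (5.8), we have $0<p_k\le3E_k$ and $h_k\ge bt_kE_k/4$.

*Every step is limited by $f_1$.* Fix $Z>0$ with $\varepsilon^2Z>36+6\sqrt Z$. We prove by induction that $bS_k\le Z\|v^k\|^2$. This holds for $k=0$ because $S_0=0$. Assume it for $k$. Acceptance implies $h_k\le S_k+p_k$, hence $(bt_k)^2/4\le Z+3bt_k$, and so

$$bt_k\le12+2\sqrt Z. \tag{5.9}$$

In particular $t_k<\gamma^*$, so the trial point $x^k+s^k/\varepsilon$ was rejected. The objective $f_2$ passes the test there, since $\|s^k\|^2=O(E_k/b)$ and $-\phi(x^k,s^k)\ge E_k/2$. Therefore $f_1$ fails it. As $-\phi(x^k,s^k)\le p_k$, this gives

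$$\varepsilon^2S_k<h_k-(1-\sigma)\varepsilon p_k. \tag{5.10}$$

By (3.2) and (5.10),

$$S_{k+1}\le S_k+p_k-h_k\le(1-\varepsilon^2)S_k+3E_k.$$

The Lipschitz property of $v$ and (5.9) give $\|v^{k+1}\|=(1+O(1/b))\|v^k\|$. Consequently,

$$\frac{bS_{k+1}}{\|v^{k+1}\|^2}\le(1+O(1/b))\big((1-\varepsilon^2)Z+36+6\sqrt Z\big)\le Z.$$

Thus the run is infinite, and (5.9) and (5.10) hold for all $k$.

*The memory is negligible.* For every $l$, we have $|\langle\nabla f_1(x^l),\hat d^{\,l}\rangle|=p_l/\|s^l\|=O(1)$. For $j\le N_k$, (5.9) gives $\|\nabla f_1(x^k)-\nabla f_1(x^{k-j})\|=O(1)$. Hence $\langle\nabla f_1(x^k),\hat d^{\,k-j}\rangle=O(1)$, and (5.7) and (5.8) yield

$$p_k=(1+O(1/b))E_k,\qquad f_2(x^k)-f_2(x^{k+1})=(1+O(1/b))E_k.$$

With $\Delta_i=f_i(x^0)-f_i(\bar x)$ and $\Pi=\sum_kp_k$, it follows that

$$\Pi=(1+O(1/b))\Delta_2,\qquad\sum_kh_k=\Pi-\Delta_1.$$

*Summation.* The numbers $S_k+p_k-h_k$ are nonnegative and $O(1/b)$, and $\sum_k\big(1/q_{k+1}-(1-\delta)\big)<\infty$. By (3.2) and Proposition 3.2,

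$$\Delta_1=\sum_k\frac{S_k+p_k-h_k}{q_{k+1}}=(1-\delta)\Big(\sum_kS_k+\Delta_1\Big)+O(1/b).$$

Inserting the sum of (5.10), we obtain

$$(1-\delta+\delta\varepsilon^2)\,\Delta_1\le(1-\delta)\big(1-(1-\sigma)\varepsilon\big)\,\Pi+O(1/b).$$

Finally, let $U=\max\{f_2(x^0)-f_2(z):\|z\|\le\|x^0\|\}>0$. Then $\Delta_2\le U$. Testing (1.1) with points satisfying $\|z\|<\|x^0\|$ shows that $\liminf_{b\to\infty}u(x^0)\ge U$. Since $R\le\Delta_1/u(x^0)$, (5.6) follows. □

**Remark 5.1.** With the values $\sigma=10^{-4}$ and $\varepsilon=1/2$ used in [8], and the weight $\delta=0.85$ used in [6], the right side of (5.6) is below $0.21$. It tends to zero as $\delta\to1$.

## 6. CONCLUSION

For smooth strongly convex objectives, the worst-case criterion used at each step of MNMG gives a guarantee for the point finally reached. Every objective receives a fixed fraction of the optimal common decrease, whatever the number and the scales of the objectives. We determined the worst-case fraction exactly for the flow and for the method without memory. With memory we determined it within a factor 2, and asymptotically as $\kappa\to\infty$ when $\sigma<1/2$ and the memory depth and parameters are free. The parameters $\sigma$ and $\delta$, usually chosen for speed, therefore also control which Pareto point can be selected. The exact value of $R_N^*(\kappa)$ for fixed $N\ge1$ and $\kappa$, and the exact constant of MNMG for two objectives, remain open.
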